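# MAXISETS AT THE LIMITS OF THE BIRGÉ–MASSART STRATEGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autin, Loubes and Rivoirard identified the maxiset, at the rate $n^{-2\alpha/(2\alpha+1)}$, of a wavelet model selection estimator with a decay exponent $\theta>2$ and a large enough penalty constant $K$. We determine how far both conditions can be relaxed, in Gaussian white noise with periodized wavelets and squared $\mathbb L_2$ loss. If $\theta\le2$, no estimator attains this rate on the corresponding space, and we give the best possible rates. If $\theta>2$, their result holds if and only if $K$ exceeds an explicit constant $K_*(\theta)$. At $K=K_*(\theta)$ the estimator exists if and only if $\theta<4$. Its maxiset is then strictly smaller, and we identify it among functions of positive Besov smoothness.

## 1. Introduction

Many estimators are minimax over the same classes. One way to tell them apart is to fix a rate and to find all the functions that each of them estimates at this rate. This set is the maxiset ([Kerkyacharian and Picard, 2000], [Cohen et al., 2001]). The classical maxiset results for thresholding involve a logarithmic factor in the rate. [Autin et al., preprint] obtained a large maxiset at the exact rate $n^{-2\alpha/(2\alpha+1)}$ with the strategy of [Birgé and Massart, 2000] and [Massart, 2007].

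In this strategy, a model of index $J$ contains all the wavelets up to level $J$ and $\lfloor 2^J(j-J+1)^{-\theta}\rfloor$ freely chosen wavelets at each finer level $j$. A model of dimension $D_m$ receives the penalty $KD_m/n$. Theorem 3.2 of [Autin et al., preprint] identifies the maxiset as an approximation space, written $\mathcal W^\alpha_\theta$ here, provided that
$$\theta>2\qquad\text{and}\qquad K>(1+\sqrt{2\kappa})^2,\tag{1.1}$$
where $\sum_m e^{-\kappa D_m}<\infty$. We find the exact range of $(\theta,K)$ in which this conclusion holds, and study its boundary.

The space grows as $\theta$ decreases, but the first condition in (1.1) cannot be weakened, whatever the estimator. The best rate on $\mathcal W^\alpha_\theta$ is $(\log n/n)^{2\alpha/(2\alpha+1)}$ for $\theta=2$ and $n^{-\alpha\theta/(\alpha\theta+1)}$ for $\theta<2$.

For $\theta>2$, the second condition can be replaced by $K>K_*(\theta)$, with $K_*$ given in (4.2). Below $K_*$ the penalized criterion has no minimum. At $K_*$ there is a second transition: the minimum exists if $\theta<4$ and does not exist if $\theta\ge4$. In the first case, we characterize the functions of positive Besov smoothness that belong to the maxiset. For $r>(1/p-1/2)_+$, the maxiset contains $\mathcal B^r_{p,\infty}$ exactly when
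$$r\ge\alpha+\frac{1-2/\theta}{\min(p,2)}.$$
The analysis also covers the penalties $(K_*D_m+D_m^\rho)/n$ with $0\le\rho<1$, which give a continuous scale of such maxisets.

The closest later work is [Autin et al., 2010]. Its Proposition 5 obtains the maxiset $\mathcal W^\alpha_\theta$ for $\theta>2$ under a further lower bound on $K$, which depends on an upper bound for $\alpha$. [Birgé and Massart, 2007] lowered the constant sufficient for an oracle inequality to $1+2\sqrt\kappa+2\kappa$ and proved the existence of minimal penalties for several types of collections; see [Arlot, 2019] for a survey. We know of no earlier determination of the minimal constant for the present collection, or of a maxiset at a minimal penalty. The three regimes in $\theta$ resemble those of entropy numbers of limiting Besov embeddings ([Cobos and Kühn, 2001]).

Section 2 introduces the spaces. Section 3 gives the lower bound for arbitrary estimators. Section 4 finds the minimal penalty, and Section 5 studies the maxiset at this penalty.

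## 2. The maxiset point of view and the Birgé–Massart strategy

We observe $dY_t=s(t)dt+n^{-1/2}dW_t$ on $[0,1]$, with $s\in\mathbb L_2$. As in [Autin et al., 2010], we use a periodized orthonormal wavelet basis. It has $2^j$ functions at level $j\ge0$ and one function at level $-1$, which is treated like level $0$ in all norms. If $\beta_{jk}$ are the coefficients of $s$, the observation is equivalent to
$$y_{jk}=\mu_{jk}+\xi_{jk},\qquad \mu_{jk}=\sqrt n\,\beta_{jk},\qquad \xi_{jk}\overset{iid}{\sim}\mathcal N(0,1).$$
The maxiset of a sequence of estimators at a positive rate $v_n$ is
$$MS(\hat s,v_n)=\Big\{s:\ \sup_n v_n^{-1}\,\mathbb E\|\hat s_n-s\|_2^2<\infty\Big\}.$$
Inclusions and equalities are between sets. We fix $\alpha>0$, put $\nu=2\alpha+1$, and write $MS(\hat s)$ when $v_n=n^{-2\alpha/\nu}$. The norm of $\mathcal B^r_{p,q}$ is the $\ell_q$ norm of $\big(2^{j(r+1/2-1/p)}\|\beta_{j\cdot}\|_{\ell_p}\big)_j$. Positive constants $c,C$ never depend on $n$, $J$ or the level.

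For $\theta>0$ and $J\ge0$, let $a_{j,J}$ be the size of level $j$ if $j\le J$, and
$$a_{j,J}=\lfloor 2^J(j-J+1)^{-\theta}\rfloor\qquad\text{if } j>J.$$
The exponent is printed as $+\theta$ in [Autin et al., preprint]; the intended sign appears in [Autin et al., 2010]. Let $\mathcal M_J$ be the family of index sets with $a_{j,J}$ elements at each level $j$. They have a common finite cardinality $D_J$.

For a nonnegative array $w$, let $w_{j(1)}\ge w_{j(2)}\ge\dots$ be the ordered entries of level $j$. The best approximation error $d_J(s)$ over $\mathcal M_J$ is given by
$$d_J(s)^2=\sum_{j>J}\ \sum_{k>a_{j,J}}\beta^2_{j(k)}.$$
The space $\mathcal W^\alpha_\theta$, called $\mathcal W^\alpha_{2,\infty}$ in [Autin et al., preprint], is defined by
$$\|s\|_2+\sup_J2^{\alpha J}d_J(s)<\infty.$$
Since $a_{j,J+1}\ge2a_{j,J}$ for $j>J$, we have $d_{J+1}(s+s')\le d_J(s)+d_J(s')$. Thus $\mathcal W^\alpha_\theta$ is an approximation space in the sense of [DeVore and Lorentz, 1993, Chapter 7], and is a quasi-Banach space.

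[Autin et al., 2010] regard this space as having no description by classical spaces. It does have one by interpolation, which shows that the lower bound of Section 3 concerns an intrinsic class of functions.

**Proposition 2.1.** *Let $\theta>0$, $r>\alpha$ and $r+1/2<1/p<r+1$. Let $\mathsf K$ be the $K$-functional of $(\mathcal B^r_{p,2},\mathcal B^r_{\infty,2})$, and define $X$ by*
$$\|s\|_X^2=\int_0^1\omega(t)\,t^{-2/p}\,\mathsf K(t^{1/p},s)^2dt,\qquad \omega(t)=\big(t\log^\theta(e/t)\big)^{2r}.$$
*Then $\mathcal W^\alpha_\theta=(\mathbb L_2,X)_{\alpha/r,\infty}$. In particular, $\mathcal W^\alpha_\theta$ is the same for all wavelet bases that characterize these two Besov spaces.*

**Proof:** Let $f_j$ equal $2^{j/2}|\beta|_{j(k)}$ on $((k-1)2^{-j},k2^{-j}]$. Optimizing level by level, the formula for the $K$-functional of $(\mathbb L_p,\mathbb L_\infty)$ ([Bergh and Löfström, 1976, Theorem 5.2.1]) gives
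$$t^{-2/p}\mathsf K(t^{1/p},s)^2\asymp\sum_j2^{2jr}\Big(\frac1t\int_0^tf_j^p\Big)^{2/p}.$$
Hardy's inequality holds in $\mathbb L_{2/p}(\omega)$ because $2r<2/p-1$, and $f_j$ is nonincreasing. Hence
$$\|s\|_X^2\asymp\sum_j2^{2jr}\int_0^1\omega f_j^2\asymp\sum_{j,k}\big(k\log^\theta(e2^j/k)\big)^{2r}\beta_{j(k)}^2.$$
The least $J$ with $a_{j,J}\ge k$ satisfies $k\asymp2^J(j-J+1)^{-\theta}$, and therefore $2^J\asymp k\log^\theta(e2^j/k)$. It follows that
$$\|s\|_X^2\asymp\|s\|_2^2+\sum_J2^{2rJ}d_J(s)^2.$$
So $d_J(s)\le C2^{-rJ}\|s\|_X$, and $\|s\|_X\le C2^{rJ}\|s\|_2$ when $d_J(s)=0$. These Jackson and Bernstein inequalities identify the approximation space with the interpolation space ([DeVore and Lorentz, 1993, Chapter 7, Theorem 9.1]). □

## 3. Maxisets for arbitrary estimators: the threshold $\theta=2$

We allow an additional smoothness assumption, since the computable estimators of [Autin et al., 2010] require one.

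**Theorem 3.1.** *Let $\theta>0$ and $0<\gamma<\alpha$. Let $\mathcal F$ be either $\mathcal W^\alpha_\theta$ or $\mathcal W^\alpha_\theta\cap\mathcal B^\gamma_{2,\infty}$, and define $r_n$, for $n\ge3$, as follows.*

| | $\mathcal W^\alpha_\theta$ | $\mathcal W^\alpha_\theta\cap\mathcal B^\gamma_{2,\infty}$ |
|---|---|---|
| $\theta>2$ | $n^{-2\alpha/\nu}$ | $n^{-2\alpha/\nu}$ |
| $\theta=2$ | $(\log n/n)^{2\alpha/\nu}$ | $(\log\log n/n)^{2\alpha/\nu}$ |
| $\theta<2$ | $n^{-\alpha\theta/(\alpha\theta+1)}$ | $((\log n)^{2-\theta}/n)^{2\alpha/\nu}$ |

*The minimax risk on each ball of $\mathcal F$ is of order $r_n$. Moreover, an estimator with $\mathcal F\subset MS(\hat s,v_n)$ exists if and only if $r_n=O(v_n)$.*

**Proof:** Put $L_J=\infty$ for the first space and $L_J=(\alpha/\gamma-1)J$ for the second. Define
$$H_J=\sum_{0\le l\le L_J}(l+1)a_{J+l,J}\asymp2^J\sum_{1\le i\le\min(L_J+1,\,2^{J/\theta})}i^{1-\theta}.$$
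For $\theta>2$, $\theta=2$ and $\theta<2$ respectively, $H_J$ is of order $2^J$, $J2^J$, $2^{2J/\theta}$ for the first space, and $2^J$, $2^J\log J$, $2^JJ^{2-\theta}$ for the second. If $J_n$ is the largest $J$ with $2^{2\alpha J}H_J\le n$, then
$$H_{J_n}/n\asymp2^{-2\alpha J_n}\asymp r_n.$$

*Upper bound.* We use [Massart, 2007, Theorem 4.2]. It states that, if positive weights satisfy $\Sigma=\sum_me^{-x_m}<\infty$ and $\mathrm{pen}(m)=2(\sqrt{D_m}+\sqrt{2x_m})^2/n$, the penalized estimator exists and has risk at most
$$C\Big[\inf_m\big(\|s-s_m\|_2^2+\mathrm{pen}(m)\big)+(1+\Sigma)/n\Big],$$
where $s_m$ is the projection of $s$ on the model $m$.

Remove the levels above $J+L_J$ from the sets in $\mathcal M_J$. For $a=a_{J+l,J}\ge1$,
$$\log\binom{2^{J+l}}{a}\le a\log(e2^{J+l}/a)\le Ca(l+1).$$
So there are at most $e^{CH_J}$ such models, each of dimension at most $2H_J$, and we may take $x_m=(C+1)H_J$. On a ball of $\mathcal F$, their smallest squared bias is $O(2^{-2\alpha J})$. Taking $J=J_n$ bounds the risk by $Cr_n$. The estimator does not depend on the radius of the ball.

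*Lower bound.* We use a prior with one spike per block, as is customary in sparse estimation ([Johnstone, 2019]). Let $J=J_n$. For $1\le l\le L_J$, choose $a_{J+l,J}$ disjoint blocks of size $2^l$ at level $J+l$. Independently in each block, choose a uniform position and a uniform sign, and put there a coefficient with
$$\mu_{jk}^2=\eta(l+1),\qquad 0<\eta\le(\log2)/2.$$
All other coefficients vanish.

Every such signal is supported on a member of $\mathcal M_J$, uses no level above $J+L_J$, and satisfies $\|s\|_2^2\le\eta H_J/n\le\eta2^{-2\alpha J}$. Its norm in $\mathcal F$ is therefore at most $C\sqrt\eta$. It lies in any prescribed centered ball if $\eta$ is small.

A block has $2^{l+1}$ possible values. Its mutual information with the data is at most $\eta(l+1)/2$. By Fano's inequality, any guess of its value is wrong with probability at least
$$1-\frac{\eta(l+1)/2+\log2}{(l+1)\log2}\ge\frac14.$$
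Distinct values are at squared distance at least $2\eta(l+1)/n$. The Bayes risk of the block is thus at least $\eta(l+1)/(8n)$. For large $n$, summing over the blocks gives at least $c\eta H_J/n\asymp r_n$.

*From balls to maxisets.* Suppose that $\mathcal F\subset MS(\hat s,v_n)$. By Fatou's lemma applied to the likelihood ratio, the risk is lower semicontinuous on $\mathbb L_2$. Hence the sets
$$\{s\in\mathcal F:\ \mathbb E\|\hat s_n-s\|_2^2\le Rv_n\text{ for all }n\},\qquad R\in\mathbb N,$$
are closed and cover $\mathcal F$. By Baire's theorem, one of them contains a ball. Translating the data and the estimator by its center, we obtain $Rv_n\ge cr_n$. The converse follows from the upper bound. □

## 4. Maxisets for model selection and the minimal penalty

From now on $\theta>2$, so that $D_J\sim(1+\zeta(\theta))2^J$, where $\zeta$ is the Riemann zeta function. Let $\hat s_m$ be the projection estimator on $m$. We consider $\hat s=\hat s_{\hat m}$, where $\hat m$ minimizes
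$$-\|\hat s_m\|_2^2+\frac{KD_m+D_m^\rho}{n},\qquad m\in\bigcup_J\mathcal M_J,\tag{4.1}$$
with $K\ge0$ and $0\le\rho<1$. The case $\rho=0$ is the estimator of [Autin et al., preprint].

Let $z$ be standard normal with density $\varphi$, and put $\bar F(u)=\mathbb P(z^2>u)$. Define $u_l$, for $l\ge0$, by
$$\bar F(u_l)=2^{-l}(l+1)^{-\theta}.$$
Then $u_l\sim2l\log2$. Set
$$K_*(\theta)=1+\frac{1}{1+\zeta(\theta)}\sum_{l\ge1}2^{l+1}\sqrt{u_l}\,\varphi(\sqrt{u_l}),\qquad \tau=\max(\rho,2/\theta).\tag{4.2}$$
The terms of the series are of order $l^{1-\theta}$.

**Theorem 4.1.** *Let $\theta>2$, $K\ge0$ and $0\le\rho<1$. The almost sure statements below hold for every $s\in\mathbb L_2$ and every $n$.*

*(i) If $K>K_*$, then $\hat s$ exists almost surely and $MS(\hat s)=\mathcal W^\alpha_\theta$.*

*(ii) If $K<K_*$, or if $K=K_*$ and $\tau\le1/2$, the criterion (4.1) is almost surely unbounded below.*

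*(iii) If $K=K_*$ and $\tau>1/2$, then $\hat s$ exists almost surely and $MS(\hat s)\subset\mathcal W^\alpha_\theta$.*

For a nonnegative array $w$, write
$$T_J(w)=\sum_j\sum_{k\le a_{j,J}}w_{j(k)},\qquad \Gamma_J(w)=T_J(w)-KD_J-D_J^\rho.$$
The index $\hat J$ of the selected model maximizes $\Gamma_J(y^2)$.

Suppose that $X\ge0$ and that $\sqrt X$ is a 1-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives
$$(\mathbb E|X-\mathbb EX|^b)^{1/b}\le C_b(1+\mathbb EX)^{1/2},\qquad b\ge1.\tag{4.3}$$
Decreasing rearrangement is a contraction in $\ell_2$. So (4.3) applies to $T_J(y^2)$ and to $T_{J+1}(y^2)-T_J(y^2)$, for every signal.

We shall also use that the hazard rate $-\bar F'/\bar F$ is at least $1/2$ and is bounded on $[u,\infty)$ for each $u>0$. Below, $(z_{jk})$ is an array of independent standard normal variables.

**Lemma 4.2.** *There is $c_0>0$ such that*
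$$\mathbb E\Gamma_J(z^2)=(1+\zeta(\theta))(K_*-K)2^J-(c_0+o(1))2^{\tau J}+O(2^{J/2}).$$

**Proof of Lemma 4.2:** Consider the level $j=J+l$, with $l\ge0$. Put $x_l=2^J(l+1)^{-\theta}$, $a=\lfloor x_l\rfloor$ and $N(u)=\#\{k:z_{jk}^2>u\}$. Then
$$\sum_{k\le a}z^2_{j(k)}=\int_0^\infty\min(N(u),a)\,du=au_l+\sum_k(z_{jk}^2-u_l)_+-\delta_l,$$
where
$$\delta_l=\int_0^{u_l}(a-N(u))_+\,du+\int_{u_l}^\infty(N(u)-a)_+\,du.$$
We claim that $\mathbb E\delta_l\le C\sqrt{x_l}$. The variable $N(u)$ is binomial with mean $\lambda(u)=2^j\bar F(u)$, and $\lambda(u_l)=x_l$.

For $u>u_l$ we have $\lambda\le x_le^{-(u-u_l)/2}$ and
$$\mathbb E(N-a)_+\le\sqrt\lambda+\min(1,\lambda)\le2\sqrt\lambda.$$
So the second integral has mean at most $8\sqrt{x_l}$.

The first integral vanishes unless $x_l\ge1$. The values $u<u_l$ with $\lambda\le2x_l$ form an interval of length at most $2\log2$, on which $\mathbb E(a-N)_+\le\sqrt{2x_l}$. When $\lambda>2x_l$, Chernoff's bound gives
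$$\mathbb E(a-N)_+\le x_le^{-\lambda/8}\le8x_l/\lambda\le8e^{-(u_l-u)/2}.$$
This proves the claim. Since $\theta>2$, we get $\sum_l\mathbb E\delta_l=O(2^{J/2})$.

Integration by parts gives
$$x_lu_l+2^j\,\mathbb E(z^2-u_l)_+=x_l+2^{j+1}\sqrt{u_l}\,\varphi(\sqrt{u_l}).$$
The levels below $J$ contain $2^J$ coefficients. Writing $\{x\}$ for the fractional part of $x$, we obtain
$$\mathbb E\Gamma_J(z^2)=(1+\zeta(\theta))(K_*-K)2^J-\sum_{l\ge0}\{x_l\}(u_l-K)-D_J^\rho+O(2^{J/2}).$$
The remaining sum is a Riemann sum in $t=(l+1)2^{-J/\theta}$. Dominated convergence, with the bound $C\min(1,t^{1-\theta})$, yields
$$2^{-2J/\theta}\sum_{l\ge0}\{x_l\}(u_l-K)\longrightarrow2\log2\int_0^\infty t\{t^{-\theta}\}\,dt\in(0,\infty).$$
Since $D_J^\rho\sim(1+\zeta(\theta))^\rho2^{\rho J}$, the lemma follows. □

In particular $\mathbb ET_J(z^2)\le C2^J$. By (4.3) with $b=4$, for every $\delta>0$ the variable
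$$Z_\delta=\sup_J\big(|T_J(z^2)-\mathbb ET_J(z^2)|-\delta2^J\big)_+\tag{4.4}$$
is integrable, because its $J$th term has mean $O(2^{-J})$.

The next lemma reduces the study of the risk to that of $\hat J$. Put
$$Q_n(s)=\inf_J\big(nd_J(s)^2+2^J\big).$$

**Lemma 4.3.** *Whenever $\hat s$ exists almost surely,*
$$\max\big(Q_n(s),\mathbb E2^{\hat J}\big)-C\le n\,\mathbb E\|\hat s-s\|_2^2\le C\big(Q_n(s)+\mathbb E2^{\hat J}\big).$$

**Proof of Lemma 4.3:** Let $\chi_J=\sum_{j\le J}\sum_k\xi_{jk}^2$, a chi-square variable with $2^{J+1}$ degrees of freedom. All levels up to $\hat J$ are kept, so
$$n\|\hat s-s\|_2^2\ge nd_{\hat J}(s)^2+\chi_{\hat J}\ge nd_{\hat J}(s)^2+2^{\hat J}-\sum_J(2^J-\chi_J)_+.$$
The last sum is integrable. This proves the lower bound.

Let $m\in\mathcal M_J$ attain $d_J(s)$. Denote restriction to $m$ by a subscript, and put $\hat\mu=y_{\hat m}$. The definition of $\hat m$ gives
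$$\|\hat\mu-\mu\|^2\le\|\mu_m-\mu\|^2+(K+1)D_J+2\langle\xi,\hat\mu-\mu_m\rangle.$$
The last term is at most $4\|\xi_{\hat m\cup m}\|^2+\frac12\|\hat\mu-\mu\|^2+\frac12\|\mu_m-\mu\|^2$. Therefore
$$\|\hat\mu-\mu\|^2\le3nd_J(s)^2+2(K+1)D_J+8\|\xi_m\|^2+8T_{\hat J}(\xi^2).$$
By (4.4), $\mathbb ET_{\hat J}(\xi^2)\le C\,\mathbb E2^{\hat J}$. It remains to minimize over $J$. □

Since $d_J(s)$ is nonincreasing in $J$, choosing $2^J\asymp n^{1/\nu}$ shows that
$$Q_n(s)=O(n^{1/\nu})\iff s\in\mathcal W^\alpha_\theta.\tag{4.5}$$

To study $\hat J$, we use the classical representation of a noncentral chi-square law as a Poisson mixture. The array $y^2$ has the law of $z^2+e$, where all the $z_{jk}$ and $e_{jk}$ are independent. Here $e_{jk}$ is chi-square with $2P_{jk}$ degrees of freedom, and $P_{jk}$ is Poisson with mean $\mu_{jk}^2/2$. Thus
$$e_{jk}\ge0,\qquad \mathbb Ee_{jk}=\mu_{jk}^2,\qquad \sum_{j,k}e_{jk}<\infty\ \text{ almost surely}.$$
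As $\hat J$ depends only on $y^2$, its existence and its law can be studied in this representation. We have
$$\Gamma_J(z^2+e)=\Gamma_J(z^2)-U_J+\sum_{j,k}e_{jk},\qquad U_J=\sum_j\sum_{k>a_{j,J}}\big((z^2+e)_{j(k)}-z^2_{j(k)}\big).\tag{4.6}$$
Every term of $U_J$ is nonnegative. Hence $U_J$ is nonincreasing and $0\le U_J\le\sum e_{jk}$.

**Proof of Theorem 4.1:** By (4.6), $\hat J$ exists if $\Gamma_J(z^2)\to-\infty$, and (4.1) is unbounded below if $\sup_J\Gamma_J(z^2)=\infty$. Lemma 4.2, (4.3) and the Borel–Cantelli lemma give, almost surely,
$$2^{-J}\Gamma_J(z^2)\to(1+\zeta(\theta))(K_*-K).$$
If $K=K_*$ and $\tau>1/2$, they give
$$2^{-\tau J}\Gamma_J(z^2)\to-c_0.\tag{4.7}$$
This proves existence in (i) and (iii), and the case $K<K_*$ of (ii). The inclusion $MS(\hat s)\subset\mathcal W^\alpha_\theta$ follows from Lemma 4.3 and (4.5).

Let $K=K_*$ and $\tau\le1/2$. Write $\Gamma_J(z^2)=\sum_k(z_{Jk}^2-1)+R_J$. The two terms are independent, $\mathbb ER_J\ge-C2^{J/2}$, and $\operatorname{Var}R_J\le C2^J$. Chebyshev's inequality and the central limit theorem give
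$$\liminf_J\mathbb P\big(\Gamma_J(z^2)\ge2^{J/2}\big)>0.$$
So the event $\{\sup_J\Gamma_J(z^2)=\infty\}$ has positive probability. It is unaffected by changing finitely many levels, and hence has probability one. This completes (ii).

Finally, let $K>K_*$. By Lemma 4.2 and (4.4), there are $\delta>0$ and an integrable variable $Z$, depending only on $z$, such that $\Gamma_I(z^2)\le Z-\delta2^I$ for all $I$. If $m\in\mathcal M_J$ attains $d_J(s)$, then (4.6) gives
$$Z-\delta2^{\hat J}\ge\Gamma_{\hat J}(z^2)\ge\Gamma_J(z^2+e)-\sum_{j,k}e_{jk}\ge-\sum_{(j,k)\notin m}e_{jk}-(K+1)D_J.$$
Taking expectations and minimizing over $J$, we get $\mathbb E2^{\hat J}\le CQ_n(s)$. Lemma 4.3 and (4.5) now give $\mathcal W^\alpha_\theta\subset MS(\hat s)$. □

**Remark:** For $\theta=3$, numerical evaluation gives $K_*\approx1.7$, whereas (1.1) requires $K$ to exceed about $4$. Mallows' constant $K=2$ lies between the two. These values are not used in the proofs.

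## 5. Maxisets for model selection at the minimal penalty

In this section $K=K_*$ and $\tau>1/2$. Put $M_J=2^{\tau J}$ and
$$V_J(x)=\sum_{j>J}\sum_k\min\Big(1,\frac{x\beta_{jk}^2}{j-J}\Big),\qquad \mathcal V^\alpha_\tau=\Big\{s\in\mathbb L_2:\ \sup_J\frac{V_J(2^{\nu J})}{M_J}<\infty\Big\}.$$

**Theorem 5.1.** *Let $\theta>2$, $0\le\rho<1$, $K=K_*(\theta)$ and $\tau=\max(\rho,2/\theta)>1/2$. For all $\alpha>0$ and $\gamma>0$,*
$$MS(\hat s)\cap\mathcal B^\gamma_{2,\infty}=\mathcal V^\alpha_\tau\cap\mathcal B^\gamma_{2,\infty}.$$

The proof compares the drift of order $M_J$ in Lemma 4.2 with
$$G_J=U_J-U_{J+1},$$
which is the contribution of the signal to $\Gamma_{J+1}-\Gamma_J$. Choose $B\ge2$ such that $u_l\le Bl$ for all $l\ge1$, and put
$$V'_J(n)=\sum_k\min(1,\mu_{J+1,k}^2)+\#\{(j,k):\ j>J,\ \mu_{jk}^2\ge B(j-J)\}.$$
Constants may now depend on $s$.

**Lemma 5.2.** *Let $s\in\mathcal B^\gamma_{2,\infty}$ with $\gamma>0$. For all large $J$ and all $n\le2^{\nu J}$:*

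*(a) if $V_J(n)\le JM_J$, then $\mathbb EG_J\le C(V_J(n)+1)$;*

*(b) $\mathbb EG_J\ge c\min(V_J'(n),JM_J)-1$.*

**Proof of Lemma 5.2:** Fix $j=J+l$ with $l\ge1$, and write $a=a_{j,J}$ and $a'=a_{j,J+1}$. Let $N(u)$ and $N'(u)$ count the entries above $u$ in level $j$ of $z^2$ and of $z^2+e$ respectively. Put $\phi(x)=\min((x-a)_+,a'-a)$. Then $G_J=\sum_{j>J}g_j$, where
$$g_j=\int_0^\infty\big[\phi(N'(u))-\phi(N(u))\big]du,\qquad 0\le g_j\le\sum_ke_{jk}.$$

Let $\Lambda=\nu/\gamma$. For large $J$,
$$2^{\nu J}\sum_{j>J+\Lambda J}\sum_k\beta_{jk}^2\le1.\tag{5.1}$$
These levels contribute at most $1$ to $\mathbb EG_J$, and nothing to $V'_J(n)$. We may therefore assume that $l\le\Lambda J$. Then
$$2a\le a'\le Ca,\qquad a\ge c2^JJ^{-\theta},\tag{5.2}$$
so that $a/(JM_J)\to\infty$ uniformly in $l$.

The difference $N'(u)-N(u)$ is a sum of independent Bernoulli variables with means
$$\pi_k(u)=\mathbb P(z_{jk}^2\le u<z_{jk}^2+e_{jk}).$$
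These satisfy
$$\int_0^\infty\pi_k(u)\,du=\mu_{jk}^2,\qquad \pi_k(u)\le\min(1,C\mu_{jk}^2/u).\tag{5.3}$$
For the second bound, apply Markov's inequality to the event $\{e_{jk}>u/2\}$. On its complement, use that the density of $z_{jk}^2$ is at most $C/u$ on $[u/2,u]$.

*(a)* Define $u_-<u_+$ by
$$2^j\bar F(u_-)=\min(2a',2^j),\qquad 2^j\bar F(u_+)=a/4.$$
Then $u_+\ge u_l\ge cl$, and the lower bound on the hazard rate gives $u_+-u_-\le C$. By (5.3),
$$\int_{u_-}^{u_+}\pi_k(u)\,du\le C\min(1,\mu_{jk}^2/l).$$
Indeed, the pointwise bound suffices if $u_-\ge u_+/2$. Otherwise $l$ is bounded, and we use the integral identity and $\pi_k\le1$.

By (5.2) and (5.3), $\mathbb EN'(u_+)\le a/4+CV_J(n)\le a/2$. Chernoff's bounds show that the event
$$\{N(u_-)\ge a',\ N'(u_+)\le a\}$$
has probability at least $1-2e^{-ca}$. On this event, the integrand of $g_j$ vanishes outside $[u_-,u_+]$ and is at most $N'-N$ inside. On the complement, we use $g_j\le\sum_ke_{jk}$ and the Cauchy–Schwarz inequality. This gives
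$$\mathbb Eg_j\le C\sum_k\min(1,\mu_{jk}^2/l)+Cne^{-ca}.$$
By (5.2), the last terms have sum $o(1)$ over $l\le\Lambda J$. This proves (a).

*(b)* Consider the values of $u$ for which $5a/4\le\mathbb EN(u)\le3a/2$. They satisfy $\bar F(u)\le3/16$ and $u\le u_l\le Bl$. By the bounds on the hazard rate, they form an interval of length between $c$ and $C$.

For each such $u$, we have $a\le N(u)\le7a/4$ outside an event of probability $2e^{-ca}$. Since $a'\ge2a$,
$$\mathbb E[\phi(N')-\phi(N)]\ge\mathbb E\min(N'-N,a/4)-ae^{-ca}.$$
If $X$ is a sum of independent Bernoulli variables and $b\ge1$, then
$$\mathbb E\min(X,b)\ge b\big(1-\mathbb Ee^{-X/b}\big)\ge b\big(1-e^{-\mathbb EX/(2b)}\big)\ge c\min(\mathbb EX,b).$$

It remains to bound $\pi_k(u)$ from below. If $\mu_{jk}^2\ge Bl$, then
$$\pi_k(u)=\mathbb P(y_{jk}^2>u)-\bar F(u)\ge\tfrac12-\tfrac3{16}.$$
If $l=1$, then $u$ stays in a compact subset of $(0,\infty)$, so
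$$\pi_k(u)\ge c\,\mathbb P(P_{jk}\ge1)\ge c\min(1,\mu_{jk}^2).$$
Thus $\mathbb Eg_j\ge c\min(h_j,a)-Cae^{-ca}$, where $h_j$ is the contribution of level $j$ to $V'_J(n)$. Summing and using (5.2) proves (b). □

**Proof of Theorem 5.1:** Let $s\in\mathcal B^\gamma_{2,\infty}$.

*Suppose that $s\in\mathcal V^\alpha_\tau$.* We first check that $s\in\mathcal W^\alpha_\theta$. At the levels $J<j\le J+\Lambda J$, at most $CM_J$ coefficients satisfy $2^{\nu J}\beta_{jk}^2\ge j-J$. By (5.2), one model of $\mathcal M_J$ contains all of them when $J$ is large. With (5.1), we obtain
$$2^{\nu J}d_J(s)^2\le\Lambda J\,V_J(2^{\nu J})+1\le C2^J.$$
So $s\in\mathcal W^\alpha_\theta$, and $Q_n(s)=O(n^{1/\nu})$.

Now let $J_0$ be the least integer with $2^{\nu J_0}\ge n$, and let $J=J_0+i$ with $i\ge0$. For $j>J$ we have $j-J_0\le(i+1)(j-J)$. Hence
$$V_J(n)\le(i+1)V_{J_0}(2^{\nu J_0})\le C(i+1)2^{-\tau i}M_J.$$
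By Lemma 4.2 and (4.6),
$$\mathbb E\big[\Gamma_{J+1}(y^2)-\Gamma_J(y^2)\big]=-\big(c_0(2^\tau-1)+o(1)\big)M_J+\mathbb EG_J.$$
By Lemma 5.2(a), this is at most $-cM_J$ for all $i\ge i_0$, where $i_0$ does not depend on $n$. For these $i$ we also have $\mathbb E[T_{J+1}(y^2)-T_J(y^2)]\le C2^J$. Since $\tau>1/2$, inequality (4.3) with $b$ large gives
$$\mathbb P(\hat J=J+1)\le\mathbb P\big(\Gamma_{J+1}(y^2)\ge\Gamma_J(y^2)\big)\le C\big(2^{J/2}/M_J\big)^b\le C4^{-J}.$$
Thus $\mathbb E2^{\hat J}\le2^{J_0+i_0}+C=O(n^{1/\nu})$. By Lemma 4.3, $s\in MS(\hat s)$.

*Suppose that $s\in MS(\hat s)$.* By Lemma 4.3, $\mathbb E2^{\hat J}\le Cn^{1/\nu}$. Take $J$ large and $n=\lfloor\varepsilon2^{\nu J}\rfloor$, where the constant $\varepsilon\in(0,1)$ is so small that $\mathbb P(\hat J\le J)\ge3/4$. On this event, (4.6) and the monotonicity of $U$ give
$$G_J\le U_{\hat J}-U_{J+1}\le\sup_I\Gamma_I(z^2)-\Gamma_{J+1}(z^2).$$
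By (4.7), it follows that $\mathbb P(G_J\le CM_J)\ge1/2$ for large $J$.

The variable $G_J$ is the difference of the values of $T_{J+1}-T_J$ at $z^2+e$ and at $z^2$. Applying (4.3) to each gives $\operatorname{Var}G_J\le C(2^J+\mathbb EG_J)$. Therefore
$$\mathbb EG_J\le CM_J+C(2^J+\mathbb EG_J)^{1/2},$$
and so $\mathbb EG_J\le CM_J$. Lemma 5.2(b) now gives $V_J'(n)\le CM_J$. With $B'=2B/\varepsilon$, we deduce that, for all large $I$,
$$\sum_k\min(1,2^{\nu I}\beta_{Ik}^2)\le CM_I,\qquad \#A_I\le CM_I,\tag{5.4}$$
where $A_I=\{(j,k):j>I,\ 2^{\nu I}\beta_{jk}^2\ge B'(j-I)\}$.

Fix a large $J$, and consider the term of $V_J(2^{\nu J})$ indexed by $(j,k)$. Suppose first that $(j,k)\in A_I$ for some $I\ge J$, and take the least such $I$. The term is then at most $C2^{-\nu(I-J)}$. This is clear if $I=J$, and otherwise follows from
$$2^{\nu(I-1)}\beta_{jk}^2<B'(j-I+1)\le B'(j-J).$$
If there is no such $I$, then $(j,k)\notin A_{j-1}$. Thus $2^{\nu j}\beta_{jk}^2\le2^\nu B'$, and the term is at most $C2^{-\nu(j-J)}\min(1,2^{\nu j}\beta_{jk}^2)$. Summing both kinds of terms with (5.4), and using $\nu>\tau$, we get
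$$V_J(2^{\nu J})\le C\sum_{I\ge J}2^{-\nu(I-J)}M_I\le CM_J.$$
Hence $s\in\mathcal V^\alpha_\tau$. □

**Corollary 5.3.** *Under the assumptions of Theorem 5.1, let $0<p\le\infty$ and $r>(1/p-1/2)_+$. Then*
$$\mathcal B^r_{p,\infty}\subset MS(\hat s)\iff r\ge\alpha+\frac{1-\tau}{\min(p,2)}.$$

**Proof:** The space $\mathcal B^r_{p,\infty}$ is contained in $\mathcal B^\gamma_{2,\infty}$ for some $\gamma>0$, so Theorem 5.1 applies. If $p\le2$, the inequality $\min(1,x)\le x^{p/2}$ gives
$$V_J(2^{\nu J})\le C2^{\nu Jp/2}\sum_{j>J}2^{-jp(r+1/2-1/p)}\le C2^{J(1-p(r-\alpha))}.$$
This proves sufficiency for $p\le2$. For $p>2$, use $\mathcal B^r_{p,\infty}\subset\mathcal B^r_{2,\infty}$.

Suppose now that $r$ is below the stated threshold. By inclusion of Besov spaces, we may assume that $r\ge\alpha$. Put $b=1-\min(p,2)(r-\alpha)$, so that $\tau<b\le1$. If $p\ge2$, take $\beta_{jk}=2^{-j(r+1/2)}$ for all $k$. If $p<2$, take $\lceil2^{bj}\rceil$ coefficients equal to $2^{-\nu j/2}$ at level $j$, and the others zero. In both cases $s\in\mathcal B^r_{p,\infty}$, while level $J+1$ alone gives $V_J(2^{\nu J})\ge c2^{bJ}$. Thus $s\notin\mathcal V^\alpha_\tau$. □

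Since $\mathcal B^\alpha_{2,\infty}\subset\mathcal W^\alpha_\theta$, the inclusion in Theorem 4.1(iii) is strict.

## 6. Conclusion

With the penalty $KD_m/n$, the Birgé–Massart strategy has maxiset $\mathcal W^\alpha_\theta$ at the rate $n^{-2\alpha/(2\alpha+1)}$ if and only if $\theta>2$ and $K>K_*(\theta)$. The first condition is imposed by the size of the space, so no other estimator can remove it. The second belongs to the selection rule.

At the minimal constant, the leading terms of the penalty and of the fitted noise cancel. Rounding the numbers of selected wavelets down to integers leaves an effective penalty of order $D_m^{2/\theta}/n$. This exceeds the random fluctuations, of order $D_m^{1/2}/n$, exactly when $\theta<4$. The estimator then still attains polynomial rates, but needs $(1-2/\theta)/\min(p,2)$ more derivatives on the Besov spaces of Corollary 5.3.

Theorem 5.1 describes this critical maxiset only among functions of positive Besov smoothness. Outside that class, we have shown only that it is contained in $\mathcal W^\alpha_\theta$.
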